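# Learning Weak Communicating Automata from MSCs with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

***Index Terms*—Software Engineering / Requirements / Elicitation methods; Artificial Intelligence / Learning / Induction; Theory of Computation / Models of Computation / Automata**

***Abstract*—This paper studies the inference of communicating finite-state machines (CFMs) from message sequence charts (MSCs). Its focus is on weak CFMs, which use no control messages. Bollig, Katoen, Kern and Leucker learn the deterministic, deadlock-free, universally bounded ones, with a query bound that is exponential in the size of the target and doubly exponential in the channel bound and the number of processes. They left the existentially bounded case open. We learn all existentially bounded deadlock-free weak CFMs with polynomially many queries, without knowing the channel bound, and we prove a matching lower bound. The key step is a procedure deciding whether a CFM is both deadlock-free and existentially $B$-bounded. If either deadlock-freeness or boundedness is dropped, the class is no longer learnable.**

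## I. Introduction

The design of a distributed system often begins with scenarios, drawn as message sequence charts (MSCs) and marked as desired or forbidden. Bollig, Katoen, Kern and Leucker [5] adapted Angluin's algorithm L* [3] to turn such scenarios into a communicating finite-state machine (CFM) through a dialogue with the user. The user fixes a class of systems in advance, and every design submitted for approval must belong to it.

This requirement is hardest to meet for *weak* CFMs, whose processes exchange only the messages shown in the scenarios. Theorem 8 of [5] covers the deterministic, deadlock-free, universally bounded weak CFMs. For a target with $|\mathcal A|$ states, $k$ processes and channel bound $B$, it uses up to $(|\mathcal A|\cdot|Msg|+1)^{Bk^2}$ equivalence queries. Its bound on membership queries is exponential in $|\mathcal A|$ and doubly exponential in $B$ and $k$. Universal bounds exclude even a producer that runs ahead of its consumer. Existential bounds admit such systems, and [5, Section VIII] asks whether existentially $B$-bounded weak CFMs, deadlock-free or not, are learnable.

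Let $n$ be the length of the target, counting states and transitions, and let $N=n\log(n|Msg|)+\log B$. We prove the following.

(i) Existentially bounded deadlock-free weak CFMs are learnable, even if $B$ is unknown and the target is nondeterministic.

(ii) For this class, and for that of [5, Theorem 8], $O(kN/\log k)$ queries suffice. The classes with control messages treated in [5] need only $O(N)$ queries.

(iii) The bound $O(kN/\log k)$ is optimal up to a constant factor in a wide range of parameters.

(iv) Without deadlock-freeness, or without a channel bound, learning is impossible (cf. Table I).

Our bounds count queries. We do not improve the running times of [5].

TABLE I. LEARNABILITY OF WEAK CFMS

| Channels | Deadlock-free | Deadlocks allowed |
|---|---|---|
| universally bounded | yes ([5], Theorem 5) | no (Theorem 8) |
| existentially ($B$-)bounded | yes (Theorems 4, 5) | no (Theorem 8) |
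| unrestricted | no (Theorem 9) | yes (Theorem 6) |

*Organization of this paper.* Sections II and III fix the models of communication and learning. Section IV gives the decision procedure, and Section V the learning algorithms. Section VI contains the lower bound and the impossibility results. Related work and open questions come last.

## II. MSCs and Communicating Automata

We fix a set $Proc$ of $k\ge2$ processes and a finite set $Msg$ of messages. There is one FIFO channel for each ordered pair of distinct processes. Channel bounds are positive integers, logarithms are binary, and the constants in $O$ and $\Omega$ are absolute.

### A. Message Sequence Charts

The actions of process $p$ are $!(p,q,m)$, sending $m$ to $q$, and $?(p,q,m)$, receiving $m$ from $q$. A word of actions is *proper* if, in each prefix and on each channel, the received sequence is a prefix of the sent sequence. It is *well-formed* if, in addition, all messages are received.

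The tuple $P=(P_p)_{p\in Proc}$ of projections of a proper word is a *partial MSC*, and the word is a *linearization* of $P$. If the word is well-formed, $P$ is an *MSC*. We say that $M$ *extends* $P$ if each $P_p$ is a prefix of $M_p$.

A proper word is *$B$-bounded* if no prefix leaves more than $B$ messages in a channel. An MSC is *existentially* (*universally*) *$B$-bounded* if some (every) linearization is $B$-bounded. We abbreviate this to $\exists B$-bounded ($\forall B$-bounded).

For a set $K$ of MSCs, $Lin_B(K)$ is the set of all $B$-bounded linearizations of its members. We call $K$ *$\exists B$-regular* if its members are $\exists B$-bounded and $Lin_B(K)$ is regular. Such a set is given by $B$ and a finite automaton for $Lin_B(K)$.

### B. Communicating Finite-State Machines

**Definition 1 (CFM)** *A CFM $\mathcal A$ has, for each process $p$, a finite nonempty set $S_p$ of states, a finite set $\Delta_p$ of transitions, and a set of final states. It also has a set $\mathcal I\subseteq\prod_pS_p$ of initial states. Each transition in $\Delta_p$ is labeled by an action of $p$ and a control message. The CFM is* weak *if $|\mathcal I|=1$ and all transitions carry the same control message.*

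A *configuration* consists of local states and channel contents. A send appends its message and control message to its channel. A receive removes such a pair from the head of its channel, and is enabled only if the pair matches its label. A configuration is *initial* (*final*) if its channels are empty and its states are initial (final).

An *execution from* a configuration $c$ is a sequence of transitions that can be fired from $c$ in this order. It is *$B$-bounded* if no channel ever holds more than $B$ messages. A *run* is an execution from an initial configuration, and it is *accepting* if it ends in a final one. The MSCs of the accepting runs form $\mathcal L(\mathcal A)$. The configurations with at most $B$ messages per channel form a finite automaton for $Lin_B(\mathcal L(\mathcal A))$.

A CFM is *deadlock-free* if every run is a prefix of an accepting run. It is $\exists B$-bounded ($\forall B$-bounded) if all its accepted MSCs are, and *existentially* (*universally*) *bounded* if this holds for some $B$. It is *deterministic* if each state has at most one transition per send action, and at most one per receive action and control message.

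We measure a CFM by its *length* $\|\mathcal A\|=\sum_p(|S_p|+|\Delta_p|)+k|\mathcal I|$, and put
$$\ell(\mathcal A)=\|\mathcal A\|\log(\|\mathcal A\|\cdot|Msg|).$$
As $\|\mathcal A\|\ge k$, a CFM can be written with $O(\ell(\mathcal A))$ bits. Hence there are $2^{O(s)}$ CFMs with $\ell(\mathcal A)\le s$, up to renaming states and control messages.

### C. Closure Properties and Implementability

A weak CFM accepts an MSC $M$ iff each $M_p$ belongs to the *local language* of $p$, that is, the word language of its automaton. We write $K\models M$ if, for every $p$, some $M'\in K$ has $M'_p=M_p$. For a partial MSC $P$, we write $K\models^{df}P$ if each nonempty $P_p$ is a prefix of $M'_p$ for some $M'\in K$. In both cases at most $k$ members of $K$ are needed.

**Lemma 1 ([1, 2, 18])** *Let $\mathcal A$ be weak. If $\mathcal L(\mathcal A)\models M$, then $M\in\mathcal L(\mathcal A)$. If $\mathcal A$ is also deadlock-free and $\mathcal L(\mathcal A)\models^{df}P$, then $P$ has an extension in $\mathcal L(\mathcal A)$.*

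The following known results (see also [5, Theorem 1]) are used only in Theorem 6.

**Theorem 1** *For an $\exists B$-regular set $K$, one can compute a CFM with language $K$ [10]. If all members of $K$ are $\forall B$-bounded, it can be chosen deterministic [14], or deadlock-free [4]. The set of all $\forall B$-bounded MSCs is effectively $\exists B$-regular [11, 14].*

## III. Learners and Learning Setups

The user knows a target $\mathcal A$ from a class $\mathfrak C$ and answers the following queries.

- A *membership query* asks whether an MSC belongs to $\mathcal L(\mathcal A)$.
- An *equivalence query* presents a hypothesis $\mathcal H$. It succeeds if $\mathcal L(\mathcal H)=\mathcal L(\mathcal A)$. Otherwise the user returns an MSC from the symmetric difference.
- A *completion query*, available for classes of deadlock-free weak CFMs, presents a partial MSC $P$ with $K_0\models^{df}P$ for a set $K_0$ of MSCs already known to be positive. The user returns an extension of $P$ in $\mathcal L(\mathcal A)$, which exists by Lemma 1.

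Completion queries are the calls to `getMSCFromTeacher` in the algorithm of [5, Theorem 8]. For empty $P$, they ask for a first positive scenario.

**Definition 2 (Learner)** *A* learner *for $\mathfrak C$ is an algorithm that, for every target in $\mathfrak C$ and all correct answers, presents only hypotheses from $\mathfrak C$ and eventually asks a successful equivalence query.*

Polynomial bounds require completion queries. Let the target accept a single MSC, in which $p$ sends a secret $j$-bit word to $q$. Every deadlock-free weak hypothesis accepts some MSC, which an adversary can declare negative. So each membership or equivalence query need exclude only one of the $2^j$ targets.

In [5], learnability is defined by a different notion, and we settle it in that sense too.

**Definition 3 (Learning Setup [5])** *A* learning setup *for $\mathfrak C$ is a triple $(\mathcal D,\vdash,synth)$. Here $\mathcal D$ is a set of well-formed words, and $\vdash$ relates finite subsets of $\mathcal D$ to nonempty decidable ones. A minimal DFA with language $L$ is* admissible *if*

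- *(D1) $L\subseteq\mathcal D$;*
- *(D2) with any word, $L$ contains all words of $\mathcal D$ that have the same MSC;*
- *(D3) $L_1\vdash L_2$ and $L_1\subseteq L$ imply $L_2\cap L\ne\emptyset$.*

*Each condition must be decidable when the preceding ones hold, with a computable witness of failure. The computable function $synth$ maps admissible DFAs into $\mathfrak C$. For each $\mathcal A\in\mathfrak C$, some admissible DFA $\mathcal B$ must have $\mathcal L(\mathcal A)=\mathcal L(synth(\mathcal B))$ as its set of MSCs.*

## IV. Deciding Deadlock-Freeness and Boundedness

Deadlock-freeness and $\exists B$-boundedness are both undecidable [6, 11]. We show that their conjunction is decidable. It is not enough to search the $B$-bounded runs for deadlocks.

**Example 1** *Process $p$ sends to $q$. It then either sends to $r$ and accepts, or sends to $q$ again and gets stuck. Process $r$ forwards its message to $q$, and $q$ receives first from $r$ and then from $p$. This CFM accepts one MSC, which is $\forall1$-bounded, and every $1$-bounded run can be completed. Yet it is not deadlock-free.*

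For an execution $\sigma$, let $\sigma_p$ be its subsequence of transitions of $p$. For executions $\sigma,\tau$ from the same configuration, write $\sigma\le\tau$ if each $\sigma_p$ is a prefix of $\tau_p$. Call them *compatible* if, for each $p$, one of $\sigma_p,\tau_p$ is a prefix of the other. In that case, let $\tau|\sigma$ be the subsequence of $\tau$ formed by the first $\min(|\sigma_p|,|\tau_p|)$ transitions of each $p$, and let $\tau/\sigma$ be the remaining subsequence. Note that the last configuration of an execution depends only on its first configuration and its projections.

**Lemma 2** *Let $\sigma,\tau$ be compatible executions from $c$.*

*a) $\sigma(\tau/\sigma)$ is an execution from $c$. It is $B$-bounded if $\sigma$ and $\tau$ are.*

*b) $\tau|\sigma$ is an execution from $c$. It is $B$-bounded if $\tau$ is and $\sigma$ ends with empty channels.*

*Proof:* In both sequences each process follows a path of its automaton. Fix a channel, and count its content in $c$ as sent first. By compatibility, its $j$-th receive expects what its $j$-th send provides. So it suffices to compare the numbers of sends and receives.

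Let these be $(x,y)$ after $\sigma$, and $(x',y')$ after a prefix $\tau'$ of $\tau$. After $\sigma(\tau'/\sigma)$ they are $(\max(x,x'),\max(y,y'))$, whose difference lies between $0$ and $\max(x-y,x'-y')$. After $\tau'|\sigma$ they are $(\min(x,x'),\min(y,y'))$. This difference is nonnegative, and it is at most $x'-y'$ if $x=y$. ∎

Let $R_B$ be the set of configurations reached by $B$-bounded runs. Call an execution *good* if it is $B$-bounded and ends in a final configuration. Call an execution $\sigma$ from $c$ *covered* if $\sigma\le\rho$ for some good execution $\rho$ from $c$.

**Lemma 3** *A CFM is deadlock-free and $\exists B$-bounded iff every execution from every $c\in R_B$ is covered.*

*Proof:* Suppose all these executions are covered. Let $\sigma$ be a run, and let $\sigma\le\rho$ with $\rho$ good. By Lemma 2a), $\sigma(\rho/\sigma)$ is a run. It has the projections of $\rho$, so it is accepting. If $\sigma$ is itself accepting, Lemma 2b) shows that $\rho|\sigma$ is a $B$-bounded run with the same MSC as $\sigma$.

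Conversely, let a $B$-bounded run $\beta$ reach $c$, and let $\sigma$ be an execution from $c$. Extend $\beta\sigma$ to an accepting run, and reorder its transitions along a $B$-bounded linearization of its MSC. This preserves the matching of sends and receives, so it gives a good run $\rho\ge\beta\sigma$. By Lemma 2a), $\rho/\beta$ is a good execution from $c$, and $\sigma\le\rho/\beta$. ∎

This condition still ranges over executions with unbounded channels. We now show that it is enough to leave the covered executions by one step, and to remember only the first move of each process. Let $first(\sigma)$ be the set of first transitions of the nonempty projections $\sigma_p$.

**Lemma 4** *A CFM is deadlock-free and $\exists B$-bounded iff every $c\in R_B$ satisfies:*

*a) There is a good execution from $c$.*

*b) If $\sigma t$ is an execution from $c$, where $\sigma$ is covered and $t$ is a transition, then some good execution $\rho$ from $c$ has $first(\sigma t)\subseteq first(\rho)$.*

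*Proof:* Necessity follows from Lemma 3. For sufficiency, we show by induction on $|\tau|$, for all $c\in R_B$ simultaneously, that every execution $\tau$ from $c$ is covered. The empty execution is covered by a).

Let $\tau=\sigma t$. By induction $\sigma$ is covered, so b) gives a good $\rho$ with $first(\tau)\subseteq first(\rho)$. Call $p$ *active* if $\tau_p$ is nonempty. Let $\alpha$ be the shortest prefix of $\rho$ that contains a transition of an active process. That transition is the first one of its process in $\rho$, and hence also in $\tau$. All other transitions of $\alpha$ belong to inactive processes. Thus $\alpha$ and $\tau$ are compatible, and $|\tau/\alpha|=|\tau|-1$.

Since $\alpha$ is $B$-bounded, it leads to some $c'\in R_B$. By Lemma 2a), $\tau/\alpha$ is an execution from $c'$. By induction, $\tau/\alpha\le\rho'$ for a good execution $\rho'$ from $c'$. Then $\alpha\rho'$ is good and $\tau\le\alpha\rho'$. Lemma 3 concludes the proof. ∎

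**Theorem 2** *Given a CFM and a bound $B$ in unary, one can decide in polynomial space whether the CFM is both deadlock-free and $\exists B$-bounded.*

*Proof:* We test the conditions of Lemma 4. Go through all configurations $c$ with at most $B$ messages per channel, and all sets $\Gamma$ containing at most one transition per process. These objects have polynomial size. By guessing $B$-bounded executions step by step, we can check whether $c\in R_B$, and whether some good $\rho$ from $c$ has $\Gamma\subseteq first(\rho)$.

It remains to check whether $\Gamma=first(\sigma t)$ for some $\sigma t$ as in b). If $\sigma\le\rho$ with $\rho$ good, we may replace $\sigma$ by $\rho|\sigma$. So we guess $t$, guess $\rho$ step by step, and mark an initial part of the transitions of each process. A message is marked if it is present in $c$ or was sent by a marked transition. The marked transitions form an execution $\sigma$ iff every marked receive consumes a marked message.

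The transition $t$ is enabled after $\sigma$ iff two conditions hold. First, its process is in the source state of $t$ after its marked transitions. Second, if $t$ is a receive, then $\rho$ contains an unmarked receive on the channel of $t$, and the first such receive consumes a marked message that matches $t$. Here we use that $\rho$ empties all channels.

To check all this and compute $first(\sigma t)$, we store the current configuration with its marks, the first marked transition of each process, and $O(k)$ further bits. Savitch's theorem makes each of the checks deterministic in polynomial space. ∎

We can now generalize Lohrey's decidability theorem [18, Theorem 3.5], which [5] identifies as the missing step.

**Theorem 3** *Given an $\exists B$-regular set $K$, one can compute one of the following:*

*(i) a deterministic deadlock-free weak CFM $\mathcal H$ with $\mathcal L(\mathcal H)=K$;*

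*(ii) a set $K_0\subseteq K$ with $|K_0|\le k$, and an MSC $M\notin K$ with $K_0\models M$;*

*(iii) a set $K_0\subseteq K$ with $|K_0|\le k$, and a partial MSC $P$ with $K_0\models^{df}P$ that has no extension in $K$.*

*In particular, it is decidable whether $K$ is the language of a deadlock-free weak CFM.*

*Proof:* If $K=\emptyset$, return (iii) with $K_0$ and $P$ empty. Otherwise, $\{M_p\mid M\in K\}$ is a projection of $Lin_B(K)$ and hence regular. Take a DFA for it and delete the states from which no final state is reachable. These automata form a weak CFM $\mathcal H$ with $\mathcal L(\mathcal H)=\{M\mid K\models M\}\supseteq K$.

Test by Theorem 2 whether $\mathcal H$ is deadlock-free and $\exists B$-bounded, and test whether $Lin_B(\mathcal L(\mathcal H))=Lin_B(K)$. Both tests succeed iff $\mathcal H$ is as in (i).

Suppose a test fails. If $\mathcal L(\mathcal H)\neq K$, a witness for (ii) exists. Otherwise, some run $\sigma$ of $\mathcal H$ is not a prefix of an accepting run. Its partial MSC $P$ satisfies $K\models^{df}P$ by the construction of $\mathcal H$. If $P$ had an extension in $K$, with accepting run $\tau$, then determinism would give $\sigma\le\tau$, and $\sigma(\tau/\sigma)$ would be accepting. So a witness for (iii) exists.

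Membership in $K$ is decidable. So is the existence of an extension of $P$ in $K$, because the words whose projections begin with the words $P_p$ form a regular set. Exhaustive search therefore finds a witness. The last claim follows from Lemma 1. ∎

## V. Learning Communicating Finite-State Machines

We first answer the question of [5] in its original form.

**Theorem 4** *For every $B$, the $\exists B$-bounded deadlock-free weak CFMs have a learning setup.*

*Proof:* Let $W$ be the set of $B$-bounded well-formed words. Some finite sets of scenarios are contained in no target at all. Since Definition 3 forbids an empty right-hand side of $\vdash$, we express this with auxiliary words. Fix $p\ne q$ and $m\in Msg$, and let
$$w_j={!(p,q,m)}^j\;{!(q,p,m)}^j\;{?(q,p,m)}^j\;{?(p,q,m)}^j .$$
In any linearization of the MSC of $w_j$, some channel holds $j$ messages just before the first receive. Put $\mathcal D=W\cup\{w_j\mid j>B\}$. Let $\vdash$ consist of the following pairs, where $L_1\subseteq W$ is finite and $K_1$ is its set of MSCs:

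- $\{w_j\}\vdash\{w_{j+1}\}$ for $j>B$;
- $L_1\vdash Lin_B(\{M\})\cup\{w_{B+1}\}$ if $K_1\models M$;
- $L_1\vdash Lin_B(\{M\mid M\text{ extends }P\})\cup\{w_{B+1}\}$ if $K_1\models^{df}P$.

Let $L$ be regular. By pumping, no infinite set of words $w_j$ is regular. So (D1) holds iff the regular set $L\setminus W$ is finite and consists of words $w_j$. This is decidable, and a witness of failure is found by search. Condition (D2) concerns only $L\cap W$, for which it is decided, with witnesses, in the proof of [5, Theorem 7].

Consider (D3). If $L$ contains some $w_j$ with $j>B$, the largest such $j$ gives a violation. Otherwise $L=Lin_B(K)$ for an $\exists B$-regular set $K$, and we apply Theorem 3. Outcomes (ii) and (iii) give violations. In outcome (i), (D3) holds by Lemma 1, and we let $synth$ return $\mathcal H$.

Finally, for any $\mathcal A$ in the class, the minimal DFA of $Lin_B(\mathcal L(\mathcal A))$ is admissible by Lemma 1. ∎

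An algorithm based on L* pays for every state of this DFA, and there may be exponentially many. We avoid this cost by letting the candidate CFMs vote.

**Theorem 5** *Let $\mathfrak C$ be the class of deadlock-free weak CFMs that are a) existentially bounded, b) $\exists B$-bounded for a fixed $B$, or c) universally bounded. For a target $\mathcal A\in\mathfrak C$ with the respective bound $B$, let $N=\ell(\mathcal A)+\log B$. Then $\mathfrak C$ has a learner that asks*

- *$O(kN/\log k)$ membership queries, and*
- *$O(N/\log k)$ equivalence and completion queries.*

*Its hypotheses are deterministic. It needs no bound on $\ell(\mathcal A)$ and, in cases a) and c), none on $B$. In case b), the term $\log B$ can be omitted.*

*Proof:* The learner works in phases $s=1,2,4,\dots$. Let $B_s=B$ in case b), and $B_s=2^s$ otherwise. Let $V_s$ contain, up to renaming, the deadlock-free weak CFMs with $\ell\le s$ that are $\exists B_s$-bounded, or $\forall B_s$-bounded in case c). Then $|V_s|=2^{O(s)}$.

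In cases a) and b), $V_s$ is computable by Theorem 2. In case c), a finite exploration checks that no run exceeds the bound and that every reachable configuration leads to a final one.

The learner keeps the set $V$ of those members of $V_s$ that agree with the user on all MSCs classified so far. Let $\mu(M)$ be the fraction of $V$ that accepts $M$, and let $\theta=1/(2\sqrt k)$. Table II gives the algorithm.

TABLE II. THE LEARNER OF THEOREM 5

```
 1  for s = 1, 2, 4, ...
 2    V := members of V_s that agree with all classified MSCs;
 3    while V ≠ ∅
 4      if some MSC M has θ < μ(M) < 1 − θ
 5        then ask a membership query for M;
 6        else apply Theorem 3 to K := {M | μ(M) ≥ 1 − θ};
 7          (i):   ask an equivalence query for H; on success return H;
 8          (ii):  ask membership queries for K_0 ∪ {M};
 9          (iii): ask membership queries for K_0;
10                 if all are positive, ask a completion query for P;
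11      remove from V all CFMs that disagree with a classified MSC;
```

*Effectiveness.* Every MSC with $\mu(M)>0$ is $\exists B_s$-bounded. The $B_s$-bounded linearizations of the MSCs in line 4, and those of $K$, form Boolean combinations of the regular sets $Lin_{B_s}(\mathcal L(\mathcal A'))$ with $\mathcal A'\in V$. So line 4 is effective and $K$ is $\exists B_s$-regular. Each member of $K$ is accepted by some CFM in $V$, so $K$ obeys the channel bound of $V_s$. Every hypothesis therefore belongs to $\mathfrak C$.

*Progress.* After line 5, at most a fraction $1-\theta$ of $V$ survives. Hence this line is executed $O(\sqrt k\,s)$ times in phase $s$.

Each pass through lines 6–10 that does not end the algorithm reveals an MSC on which the target and $K$ disagree. In outcome (i), this is the counterexample. In outcome (ii), it is one of the queried MSCs, by Lemma 1. In outcome (iii), it is a member of $K_0$ or the extension of $P$ supplied by the user. As the test in line 4 failed, at most a fraction $\theta$ of $V$ disagrees with $K$ on this MSC, and only these CFMs survive.

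The number of passes is thus at most $1+\log|V_s|/\log(2\sqrt k)$. This is $O(s/\log k)$, since $V_s\neq\emptyset$ implies $s\ge k$. A pass uses at most $k+1$ membership queries and at most one other query.

*Termination.* Once $s\ge N$, or $s\ge\ell(\mathcal A)$ in case b), the target lies in $V_s$ and is never removed. That phase can only end in line 7. Summing over the phases and using $\sqrt k=O(k/\log k)$ gives the bounds. ∎

As the hypotheses are deterministic, case c) also gives a learner for the class of [5, Theorem 8]. The other classes are easier, because the result of a suitable vote can always be implemented.

**Theorem 6** *The following classes have learners that ask only equivalence queries.*

*a) The $\exists B$-bounded, the existentially bounded, and the universally bounded CFMs, and the deterministic or the deadlock-free members of the last class, need $O(\ell(\mathcal A)+\log B)$ queries.*

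*b) The class of all weak CFMs needs $O(k\,\ell(\mathcal A))$ queries.*

*Proof:* Use phases and bounds $B_s$ as before. Let $V$ contain all CFMs, or in b) all weak CFMs, with $\ell\le s$ that agree with the answers so far.

a) Let $K$ consist of the $\exists B_s$-bounded (respectively $\forall B_s$-bounded) MSCs accepted by more than half of $V$. Theorem 1 gives a hypothesis in the class with language $K$. A counterexample that violates the bound shows that $B_s$ is too small, and ends the phase. Any other counterexample removes at least half of $V$.

b) Let process $p$ accept a word iff it lies in the local language of $p$ for more than a fraction $k/(k+1)$ of $V$. These local languages are regular. A positive counterexample has a projection rejected by at least a fraction $1/(k+1)$ of $V$. By the union bound, a negative counterexample is accepted by more than a fraction $1/(k+1)$. So phase $s$ has $O(ks)$ queries. ∎

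*A note on the complexity.* These bounds do not depend on the size of the MSCs the user supplies. However, the learners form products of exponentially many automata. We claim no polynomial bound on their running time, or on the size of their hypotheses and queries.

## VI. Limits of Learning

In this section we assume $\{0,1\}\subseteq Msg$.

### A. A Matching Lower Bound

**Theorem 7** *There is a constant $c_0$ such that, for $k\ge4$ and $n\ge c_0k^2$, every learner for a class of Theorem 5 can be forced to ask $\Omega(kn\log n/\log k)$ queries on a target of length at most $n$. The target can be chosen deterministic, $\exists1$-bounded and $\forall n$-bounded.*

For $|Msg|\le n$ these targets have $N=O(n\log n)$, so the total in Theorem 5 is optimal up to a constant factor.

*Proof:* There are two senders $f,g$ and a set $J=\{0,\dots,\kappa-1\}$ of $\kappa=k-2$ receivers. Let $X\ge\kappa$ and $h=\lfloor\log_\kappa X\rfloor$. A target is given by permutations $\pi_{x,y}$ of $J$, one for each $0\le x<X$ and $0\le y<h$. A *flag set* is $\emptyset$, $J$, or a singleton. To *announce* a flag set, a sender goes through the receivers in order, sending $1$ to its members and $0$ to the others.

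- Process $g$ chooses $x$, $y$ and $z\in J$, and sends $1^x01^y01^z0$ to all receivers, letter by letter. It announces a flag set $G$. It then either stops, or sends one more $0$, a *release*, to every receiver.
- Process $f$ announces a flag set $F$.
- Receiver $j$ reads the word, the flag from $g$, the flag from $f$, and possibly a release. It accepts unless both flags are $1$, $\pi_{x,y}(j)=z$, and it has read no release.

Receiver $j$ counts $x$ and then moves to a state that stores the list $(\pi_{x,y}(j))_{y<h}$. Each following $1$ removes the head of the list. After the next $0$, it keeps only the head and compares it with $z$ by counting down. There are at most $2\kappa^h\le2X$ lists, so a receiver has $O(X)$ states. The senders have $O(\kappa X)$ states. Every state has at most two transitions, so the length is at most $c_0\kappa X$ for a constant $c_0$.

Take $X=\lfloor n/(c_0\kappa)\rfloor\ge\kappa$. Then $n<2c_0X^2$, and so $h=\Omega(\log n/\log k)$.

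Each target is deterministic and weak. It is deadlock-free because $g$ can always finish with a release. It is $\exists1$-bounded because the senders can be scheduled so that each message is read at once. It is $\forall n$-bounded because the senders are acyclic.

For fixed $x,y,z$, let $M(G,F)$ be the MSC without a release. It is positive if $G\cap F=\emptyset$, and negative if $G=F=J$. If $G\cap F=\{j\}$, it is positive iff $\pi_{x,y}(j)\ne z$. The targets agree on all MSCs that are not of this last kind.

For each $(x,y)$, the adversary keeps a bipartite graph of pairs $(j,z)$, initially complete. Each graph will retain a perfect matching, and every choice of perfect matchings will give a target consistent with all answers. While some graph has two perfect matchings, the adversary answers as follows.

- *Membership.* Suppose the answer depends on whether $\pi_{x,y}(j)=z$. If some perfect matching avoids $(j,z)$, delete this edge and answer yes. Otherwise answer no.
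- *Completion.* The partial MSC has an extension in some target. Return an extension with a release, which all targets accept.
- *Equivalence.* Choose $x,y,z$ such that two perfect matchings of the graph for $(x,y)$ differ at $z$. If the hypothesis accepts $M(J,J)$, return this MSC. Otherwise, note that
$$\{M(\emptyset,J)\}\cup\{M(J,\{j\})\mid j\in J\}\models M(J,J).$$
By Lemma 1, the hypothesis rejects an MSC on the left. Return it. If it is $M(J,\{j\})$, delete $(j,z)$, which one of the two matchings avoids.

Each query deletes at most one edge. Suppose a graph has a unique perfect matching. For any two matching edges $(j,z)$ and $(j',z')$, one of $(j,z')$ and $(j',z)$ must have been deleted. The adversary therefore survives at least $Xh\binom\kappa2=\Omega(kn\log n/\log k)$ queries. ∎

### B. Classes That Are Not Learnable

An *enumeration* of $\mathfrak C$ is a computable sequence of members of $\mathfrak C$ in which the language of every member of $\mathfrak C$ occurs.

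**Lemma 5** *Let $\mathfrak C$ be the class of universally bounded, of $\exists B$-bounded, of existentially bounded, or of deadlock-free weak CFMs. If $\mathfrak C$ has a learning setup or a learner, it has an enumeration.*

*Proof:* Given a setup, list the admissible DFAs and apply $synth$.

Given a learner, consider the weak CFMs with acyclic local automata. They have finitely many runs, so their membership in $\mathfrak C$ is decidable. Simulate the learner, by dovetailing, on all acyclic targets in $\mathfrak C$ and all correct sequences of classifications, counterexamples and completions. List every hypothesis that appears. All of them belong to $\mathfrak C$.

Let $\mathcal A\in\mathfrak C$, and take a successful dialogue for $\mathcal A$. Let $t$ exceed the number of events of every MSC in it. It suffices to find an acyclic $\mathcal A'\in\mathfrak C$ that agrees with $\mathcal A$ on all MSCs with fewer than $t$ events. The answers before the last query are then correct for $\mathcal A'$, so the last hypothesis is listed.

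Restrict each local language of $\mathcal A$ to the words shorter than $t$, and take the prefix trees as automata. In the three bounded cases this is the required $\mathcal A'$, since its language is contained in $\mathcal L(\mathcal A)$. In the deadlock-free case, first add to each local language all words with exactly $t$ sends on every outgoing channel and exactly $t$ receives on every incoming one. Any run can then be completed by performing all missing sends, and afterwards all missing receives. ∎

**Theorem 8** *For every $k\ge2$ and $B\ge1$, the classes of universally bounded, of $\exists B$-bounded, and of existentially bounded weak CFMs have neither a learner nor a learning setup.*

*Proof:* A *queue machine* $Q$ has a deterministic finite control, a number $d\ge2$, and a queue that initially holds at least $d$ bits. In each step it removes $d$ bits, appends at least $d$ bits, and changes its state. Such a machine simulates a Turing machine by rotating the encoded tape through the queue. So the set of queue machines that never halt is not recursively enumerable.

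We use two processes $p,q$, keep all others idle, and omit process names from actions. A bare $?$ stands for the receipt of either bit. For a word $w$ of one process, let $\bar w$ be the word of the other obtained by exchanging sends and receives. Let $E=({?0}\,{!0}+{?1}\,{!1})^+$, a language of $q$. Let $U$ be the regular language of words in which $p$

1. sends the initial content of the queue;
2. follows the control of $Q$ until it halts, receiving arbitrary bits in place of removing them and sending bits in place of appending them;
3. performs a word of $({!0}\,{?}\,{?}+{!1}\,{!1}\,{?})^*$.

Let $\mathcal A_Q$ have the local languages $U\cup\bar E$ at $p$ and $E\cup\bar U$ at $q$. Its MSCs arise from four combinations.

A word of $U$ is determined by its sent and received sequences: the received bits determine part 2, and the remaining sent bits determine the blocks of part 3. So the MSCs in $U\times\bar U$ are exactly the pairs $(u,\bar u)$. Likewise, those in $\bar E\times E$ are the pairs $(\bar e,e)$. An MSC $(w,\bar w)$ is $\exists1$-bounded. In any of its linearizations, a block of consecutive sends is fully received before the next block on that channel starts. Blocks have bounded length in $U$ and $E$, so these MSCs share a universal bound.

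There is no MSC in $\bar E\times\bar U$, since $q$ begins by waiting for two messages, while $p$ waits for a reply after sending one.

In an MSC from $U\times E$, process $p$ gets its own bits back in order, so $Q$ halts. Conversely, suppose $Q$ halts with $r$ bits in its queue. For every $j$, there is such an MSC whose part 3 has the form $({!1}\,{!1}\,{?})^j({!0}\,{?}\,{?})^{r+j}$. At some point, $p$ has sent $r+j$ more bits than it has received, and $q$ holds at most one of them. So these MSCs have no common existential bound.

Now let $\mathcal H_1,\mathcal H_2,\dots$ enumerate one of the three classes. Say that $\mathcal H_i$ *supports* $Q$ if its local languages include $U$ at $p$, $E$ at $q$, and the empty word elsewhere. This is decidable.

If $Q$ never halts, then $\mathcal A_Q$ is in the class, so some $\mathcal H_i$ has the same language. It accepts all $(u,\bar u)$ and $(\bar e,e)$, and hence supports $Q$. If $Q$ halts, no existentially bounded weak CFM supports $Q$. Thus non-halting is recursively enumerable, a contradiction. Lemma 5 completes the proof. ∎

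**Theorem 9** *For every $k\ge2$, the class of all deadlock-free weak CFMs has neither a learner nor a learning setup.*

*Proof:* Suppose $\mathcal H_1,\mathcal H_2,\dots$ is an enumeration. Let $P_i$ be the partial MSC in which $p$ sends $1^i0$ to $q$ and nothing else happens. If $\mathcal H_i$ has a run on $P_i$, let $\varphi(i)$ be the least number of events of an extension of $P_i$ in $\mathcal L(\mathcal H_i)$. Otherwise let $\varphi(i)=0$. As each $\mathcal H_i$ is deadlock-free, $\varphi$ is total and computable.

Define a weak CFM $\mathcal A$ in which $q$ returns every bit to $p$, so that $p$ has a queue at its disposal. Process $p$ sends $1^i0$ for some $i\ge1$ of its choice. Using the queue as a tape, it then simulates a deterministic Turing machine that halts on each input $i$ after more than $\varphi(i)$ steps. Finally, it empties the queue and accepts. Process $q$ accepts whenever it holds no bit.

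Every run of $\mathcal A$ can be completed, so $\mathcal L(\mathcal A)=\mathcal L(\mathcal H_i)$ for some $i$. Then $P_i$ has extensions in $\mathcal L(\mathcal H_i)$, and all of them have more than $\varphi(i)$ events. This contradicts the definition of $\varphi$. Lemma 5 completes the proof. ∎

## VII. Related Work

### Learning distributed systems

The closest work is [5], from which we take the model, the queries and the questions. Theorems 4 and 5 extend its Theorem 8, and Theorem 6 gives polynomial query bounds for the classes of its Theorems 5–7. It is observed in [5] that one natural setup for universally bounded weak CFMs fails. Our Theorem 8 excludes every setup and every learner.

Muscholl and Walukiewicz [19] learn sound deterministic negotiations, and Henry et al. [15] learn compositions of synchronizing automata. Neither model has FIFO channels.

Voting among candidates is the halving method [17], of which Theorem 6a) is a direct application. Refuting an unrepresentable majority by a small certificate is due to Hegedűs [12] and Hellerstein et al. [13]. Asking balanced membership queries in order to save equivalence queries appears in Bshouty et al. [7]. Theorem 5 combines these ideas with the effective certificates of Theorem 3 and with completion queries.

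### Boundedness and realizability

The closure conditions and the implementation by projection come from Alur, Etessami and Yannakakis [1, 2]. Their undecidability proof in [2] lets bounded scenarios imply an unbounded computation, an idea that Theorem 8 reuses. The simulation of Turing machines by channels goes back to [6].

Lohrey [18] decides deadlock-free realizability for globally-cooperative high-level MSCs, whose languages are $\exists B$-regular [10]. Di Giusto, Lozes and Urso [8, 9] decide it, in several communication models, for global types given with a complement. Their specifications consist of synchronous MSCs. Theorem 3 applies to all $\exists B$-regular languages, including those that are not generated by finitely many MSCs.

Genest, Kuske and Muscholl [11] decide $\exists B$-boundedness in polynomial space for CFMs that are promised to be deadlock-free. Theorem 2 needs no promise. Lange and Yoshida [16] give a sufficient condition for the safety of deterministic automata without mixed states. Their exhaustivity condition resembles Lemma 4b), which is an exact criterion for arbitrary CFMs.

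## VIII. Conclusion and Future Work

Existentially bounded deadlock-free weak CFMs can be learned from MSCs with polynomially many queries, and the total number of queries is optimal in the range of Theorem 7. Dropping either deadlock-freeness or boundedness alone makes learning impossible. This answers the questions on weak CFMs raised in [5].

It remains open whether the same number of queries can be achieved with small hypotheses and small MSCs, or in polynomial time when $k$ and $B$ are fixed.
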